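# A Short Convergence Proof of the Generalized SOR-Like Iteration Method for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Li and Wu for the generalized SOR-like method, applied to the non-Hermitian positive definite linear complementarity problem, on their whole parameter region. After one rescaling, each half-step of the error is bounded by a convex combination, and a contraction follows without any iteration matrix or eigenvalue. The published theorem also asserts that the Euclidean norm of the error decreases at every step. We show that this assertion is false. Under unchanged hypotheses, it holds for nonzero errors once one explicit weight is inserted in the norm, and we determine exactly when the weight can be omitted.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z\in\mathbb R^n$ with

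$$w=Mz+q\ge 0,\qquad z\ge 0,\qquad z^Tw=0. \tag{1}$$

Its theory and applications are described in [1].

Modulus methods [2, 3] choose a nonnegative diagonal matrix $\Omega$ and solve

$$(\Omega+M)x=(\Omega-M)|x|-q. \tag{2}$$

If $x$ solves (2), then $z=|x|+x$ and $w=\Omega(|x|-x)$ satisfy (1). For the absolute value equation (AVE), Ke and Ma [4] treated $y=|x|$ as a second unknown and obtained the SOR-like method. Li and Wu [5] applied this idea to (2) with two parameters $\omega$ and $\tau$. For non-Hermitian positive definite $M$ and $\delta=\|(\Omega+M)^{-1}(\Omega-M)\|$, their Theorem 1 assumes

$$0<\omega<2,\qquad 0<\tau<2,\qquad \omega\tau\delta<(1-|1-\omega|)(1-|1-\tau|). \tag{3}$$

It asserts that the method converges, and that the errors $e_k^x,e_k^y$ in the two unknowns satisfy

$$\|e_{k+1}^x\|^2+\|e_{k+1}^y\|^2<\|e_k^x\|^2+\|e_k^y\|^2,\qquad k=0,1,\dots. \tag{4}$$

The proof in [5] bounds the errors by powers of a $2\times2$ matrix, computes its characteristic polynomial, and applies a criterion for the roots to lie in the unit disk. The closest later results follow the same route. Li, Chen, and Han [6, Theorem 1 and Corollary 6] treat a larger family that contains this method, and Liu et al. [7] treat the cases $\omega=\tau$ and $\omega=1$ for the AVE. These arguments prove convergence but not (4). In fact, **(4) is false under (3)**, even for nonzero errors (Example 1), so the theorem cannot be proved as printed.

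In this paper, we prove convergence under exactly (3), together with a weighted form of (4). The proof needs none of the three steps above. It uses the triangle inequality and, for the weighted form of (4), the convexity of $t^2$. Banach's fixed-point theorem serves only to supply the solution, whose existence is assumed in [5].

The ingredients have the following sources. The two basic error estimates, which we rederive, come from [4, 5]. A weighted Euclidean norm was used in [4, 8], with the fixed weight $\omega^{-2}$ and on a smaller parameter region. Weighted maximum norms are a standard tool for relaxation methods [9, 10], as are diagonal quadratic Lyapunov functions for nonnegative recursions [11]. Inserting the bound for one row into the next is Sassenfeld's argument for the Gauss–Seidel method [12]. Our contribution is the explicit choice of weights that makes these ideas cover all of (3) in a few lines, together with the correction of (4).

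Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $|x|$ is taken componentwise, so that $\big\||x|-|y|\big\|\le\|x-y\|$. As in [5], $M$ is called non-Hermitian positive definite if $M+M^T$ is positive definite. In that case $\Omega+M$ is nonsingular.

Section 2 contains the main theorem and its proof. Section 3 carries it over to the AVE. Section 4 gives two examples, and Section 5 concludes.

## 2. Convergence of the Generalized SOR-Like Iteration Method

We first recall the method. Write $B=(\Omega+M)^{-1}(\Omega-M)$ and $g=-(\Omega+M)^{-1}q$, so that (2) reads $x=B|x|+g$.

**The Generalized SOR-Like Iteration Method [5].** Choose $\omega,\tau>0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$, set

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega\,(By^{(k)}+g),\\ y^{(k+1)}=(1-\tau)y^{(k)}+\tau\,|x^{(k+1)}|.\end{cases} \tag{5}$$

For a solution $x^*$ of (2), the errors are $e_k^x=x^*-x^{(k)}$ and $e_k^y=|x^*|-y^{(k)}$. We abbreviate

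$$\alpha=1-|1-\omega|,\qquad \beta=1-|1-\tau|.$$

**Theorem 1.** *Let $M$ be non-Hermitian positive definite, let $\Omega$ be nonnegative diagonal, and let $\delta=\|B\|$. If (3) holds, then (2) has a unique solution $x^*$, and the following statements hold for all initial vectors and all $k\ge0$.*

*(i) With $\gamma=\alpha\beta-\omega\tau\delta\in(0,1]$ and $N_k=\max\{\|e_k^x\|,\ (\beta/\tau)\|e_k^y\|\}$,*

$$N_{k+1}\le(1-\gamma)N_k. \tag{6}$$

*Hence $(x^{(k)},y^{(k)})\to(x^*,|x^*|)$, and $|x^{(k)}|+x^{(k)}$ converges to a solution of LCP$(q,M)$.*

*(ii) There is a weight $\kappa>0$, depending only on $\omega,\tau,\delta$, such that*

$$\|e_{k+1}^x\|^2+\kappa\|e_{k+1}^y\|^2<\|e_k^x\|^2+\kappa\|e_k^y\|^2 \tag{7}$$

*whenever $(e_k^x,e_k^y)\ne(0,0)$.*

*Proof.* Put $\sigma=\omega\tau\delta/(\alpha\beta)$. By (3), we have $0<\alpha\le\min\{1,\omega\}$ and $0<\beta\le\min\{1,\tau\}$, and so $\delta\le\sigma<1$. Thus $x\mapsto B|x|+g$ is a contraction and has a unique fixed point $x^*$. By (5),

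$$e_{k+1}^x=(1-\omega)e_k^x+\omega Be_k^y,\qquad e_{k+1}^y=(1-\tau)e_k^y+\tau\big(|x^*|-|x^{(k+1)}|\big). \tag{8}$$

Take norms, and set $u_k=\|e_k^x\|$ and $v_k=(\beta/\tau)\|e_k^y\|$. This gives two bounds by convex combinations:

$$u_{k+1}\le(1-\alpha)u_k+\alpha\,(\sigma v_k),\qquad v_{k+1}\le(1-\beta)v_k+\beta\,u_{k+1}. \tag{9}$$

(i) Since $u_k,v_k\le N_k$ and $\alpha(1-\sigma)=\gamma/\beta$, (9) gives

$$u_{k+1}\le(1-\gamma/\beta)N_k,\qquad v_{k+1}\le(1-\beta)N_k+(\beta-\gamma)N_k=(1-\gamma)N_k.$$

As $\beta\le1$, this is (6).

(ii) Let $\mu=(1+\sigma^2)/2$, so that $\sigma^2<\mu<1$, and let $W_k=(1-\alpha\mu)u_k^2+(\alpha\mu/\beta)v_k^2$. By the convexity of $t^2$, (9) remains true when $u_k,v_k,u_{k+1},v_{k+1}$, and $\sigma$ are replaced by their squares. Using the second squared inequality and then the first, we get

$$W_{k+1}\le u_{k+1}^2+\alpha\mu\Big(\frac1\beta-1\Big)v_k^2\le W_k-\alpha(1-\mu)u_k^2-\alpha(\mu-\sigma^2)v_k^2.$$

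Thus $W_{k+1}<W_k$ unless $u_k=v_k=0$. Dividing by $1-\alpha\mu>0$ gives (7) with

$$\kappa=\frac{\alpha\beta\mu}{\tau^2(1-\alpha\mu)}.\qquad\square$$

Since $\beta\le\tau$, (6) also bounds the error in the unweighted norm:

$$\sqrt{\|e_k^x\|^2+\|e_k^y\|^2}\le\sqrt{1+\tau^2/\beta^2}\,(1-\gamma)^k\sqrt{\|e_0^x\|^2+\|e_0^y\|^2},\qquad k\ge1. \tag{10}$$

Taking $\omega=\tau$ gives the result for the SOR-like method.

**Corollary 1.** *Let $M$, $\Omega$, and $\delta$ be as in Theorem 1. If $\omega=\tau\in(0,2)$ and $\omega^2\delta<\alpha^2$, then the conclusions of Theorem 1 hold with $\gamma=\alpha^2-\omega^2\delta$.*

The next result is not needed for Theorem 1. It identifies exactly how much of the printed inequality (4) is true.

**Proposition 1.** *Fix $\omega$, $\tau$, and $\delta\ge0$ satisfying (3), and put $a=|1-\omega|$ and $c=|1-\tau|$. Inequality (4) holds at every step with nonzero error, for all problems in Theorem 1 with this value of $\delta$ and all initial vectors, if and only if*

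$$(1+\tau^2)a^2+\omega^2\delta^2+(c+\omega\tau\delta)^2<1+a^2c^2. \tag{11}$$

*Proof.* By (8), we have componentwise

$$\begin{pmatrix}\|e_{k+1}^x\|\\ \|e_{k+1}^y\|\end{pmatrix}\le T\begin{pmatrix}\|e_k^x\|\\ \|e_k^y\|\end{pmatrix},\qquad T=\begin{pmatrix}a&\omega\delta\\ \tau a&c+\omega\tau\delta\end{pmatrix}.$$

The singular values $s_1\ge s_2$ of $T$ satisfy $s_1s_2=ac<1$, so $s_2<1$. Hence $\|T\|<1$ if and only if $(1-s_1^2)(1-s_2^2)>0$. This is (11), because $s_1^2+s_2^2$ is the sum of the squared entries of $T$. Therefore (11) implies (4) for nonzero errors.

Conversely, suppose that $\|T\|\ge1$. Since $T$ is nonnegative, its norm is attained at a unit vector $(s,t)^T\ge0$. Let $r=as+\omega\delta t$, and choose $\varepsilon,\eta\in\{1,-1\}$ with $1-\omega=\varepsilon a$ and $1-\tau=\eta c$. Take $n=1$, $M=1$, and $\Omega=(1+\delta)/(1-\delta)$, so that $B=\delta$. Choose $q$ so that $x^*=\eta r$ solves (2), and start with the errors $(e_0^x,e_0^y)=(\varepsilon s,t)$.

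By (8), $e_1^x=r$. Hence $x^{(1)}=(\eta-1)r$ and $|x^*|-|x^{(1)}|=\eta r$, which gives $e_1^y=\eta(ct+\tau r)$. The Euclidean norm of the error thus passes from $1$ to $\|T(s,t)^T\|=\|T\|\ge1$, and (4) fails. $\square$

This also locates the gap in [5]. The proof there shows that the spectral radius of $T$ is less than $1$, whereas (4) requires $\|T\|<1$. The sufficiency part of Proposition 1 follows the norm computation in [4, 8]. For $\omega=1$, (11) is the sufficient condition that Ke [13] obtained for the AVE, as quoted in [7, Theorem 1.2].

## 3. Convergence of the Method for the AVE

Consider the AVE

$$Ax-|x|=b, \tag{12}$$

where $A\in\mathbb R^{n\times n}$ is nonsingular and $b\in\mathbb R^n$. The generalized SOR-like method for (12) is (5) with $B=A^{-1}$ and $g=A^{-1}b$. The proof of Theorem 1 uses nothing about $B$ and $g$ except $\|B\|=\delta$, so it also proves the following.

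**Theorem 2.** *Let $A$ be nonsingular and $\nu=\|A^{-1}\|$. If (3) holds with $\delta=\nu$, then (12) has a unique solution $x^*$. For all initial vectors, the iterates converge to $(x^*,|x^*|)$ and satisfy (6), and they satisfy (7) whenever the error is nonzero.*

For $\omega=\tau$, condition (3) becomes $0<\omega<2$ and $\omega\sqrt\nu<\min\{\omega,2-\omega\}$. This yields the next corollary.

**Corollary 2.** *Let $A$ be nonsingular with $\nu=\|A^{-1}\|<1$. If $0<\omega=\tau<2/(1+\sqrt\nu)$, then the conclusions of Theorem 2 hold with $\gamma=\alpha^2-\omega^2\nu$.*

This interval is the one in [5, Corollary 2] and [7, Theorem 3.1]. Corollary 2 reaches it without a spectral computation and gives a strict decrease of the weighted error on all of it.

## 4. Examples

Both examples can be checked by hand.

**Example 1 (failure of (4)).** Let

$$M=\begin{pmatrix}1&-3\\3&1\end{pmatrix},\qquad \Omega=I,\qquad q=0,\qquad \omega=\tau=1.$$

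Here $M+M^T=2I$ and $x^*=0$. Both $(I+M)/\sqrt{13}$ and $(I-M)/3$ are orthogonal. Hence $\|By\|=\delta\|y\|$ for all $y$, with $\delta=3/\sqrt{13}<1$, and (3) holds.

Start from $x^{(0)}=0$ and $y^{(0)}=(1,0)^T$. Since $x^{(k+1)}=By^{(k)}$ and $y^{(k+1)}=|x^{(k+1)}|$, we have $\|e_k^x\|=\|e_k^y\|=\delta^k$ for $k\ge1$. Therefore

$$\|e_1^x\|^2+\|e_1^y\|^2=\frac{18}{13}>1=\|e_0^x\|^2+\|e_0^y\|^2,$$

which contradicts (4). The weight in Theorem 1 is $\kappa=11/2$, and the weighted sum in (7) falls from $11/2$ to $9/2$. Both (6) and (10) hold with equality.

**Example 2 (see [3, 5]).** Let $n=m^2$ and

$$M=\operatorname{tridiag}(-I_m,S,-I_m)+4I_n,\qquad S=\operatorname{tridiag}(-1,4,-1)\in\mathbb R^{m\times m},$$

and take $\Omega=12I$ and $\omega=1$. The matrix $M$ is symmetric, and Gershgorin's theorem places its eigenvalues in $[4,12]$. Hence $\delta\le1/2$.

For $1\le\tau<4/3$, condition (3) holds and $1-\gamma\le3\tau/2-1$. In particular, for every $n$, the factor in (6) is at most $0.65$ when $\tau=1.1$ and at most $0.8$ when $\tau=1.2$.

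## 5. Conclusion

Under the hypotheses of Li and Wu, the convergence of the generalized SOR-like method follows directly from the two convex-combination bounds (9). The contraction factor is one minus the difference between the two sides of the last inequality in (3). The printed claim of Euclidean monotonicity is false in general. For nonzero errors, it holds on the whole region (3) with the weight $\kappa$, and it holds for all problems without a weight exactly when (11) is also satisfied.
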